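# Online Kernel PCA with an Optimal Number of Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic matrix update for online PCA has optimal regret and can be kernelized, but the kernelized algorithm stores every instance it sees. We give a version that stores only a few. Suppose that the best subspace of dimension $r$ has loss at most $L$ on a fixed sequence of $T$ instances, and that $B\gtrsim r\ln(eT/L)$ instances may be stored in total. For every kernel bounded by one, our algorithm has expected regret at most
$$\sqrt{2rL}+r+O\Big(\frac{rL}{B}\ln\Big(1+\frac{BT}{rL}\Big)\Big).$$
The first two terms are the known dimension-free bound for unlimited storage. We prove that the third term is unavoidable, including its logarithm. Hence $\Theta(\sqrt{rL}\,\ln(T/r))$ support vectors are necessary and sufficient for regret of the optimal order.

## 1. Introduction

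Two quantities determine the usefulness of an online kernel algorithm. The first is its regret, i.e. its total loss minus the loss of the best comparator chosen in hindsight. The second is its number of support vectors, i.e. the past instances it keeps in order to express its predictions. This number governs the memory, the running time and the number of kernel evaluations.

For online PCA the first quantity is well understood. Let $L^*$ be the loss of the best subspace of dimension $r$ in a feature space of dimension $N$. Theorem 1 of (Kuzmin & Warmuth, 2007) shows that a kernelized form of the entropic update (Warmuth & Kuzmin, 2008), with learning rate $\eta$, has expected loss at most
$$\frac{\eta L^*+(N-r)\ln\frac{N}{N-r}}{1-e^{-\eta}}\;\le\;\frac{\eta L^*+r}{1-e^{-\eta}}. \tag{1}$$
The dimension-free estimate on the right was pointed out in (Nie et al., 2016). For $L^*\le L$ it gives regret $\sqrt{2rL}+r$, and the same paper shows that the order $\sqrt{rL}$ is optimal. The second quantity, however, is as large as it can be: in trial $t$ the algorithm decomposes the kernel matrix of all $t-1$ past instances.

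In this paper we strengthen (1) to a bound on both quantities, and we show that the resulting trade-off is optimal. For $r\le L\le T$ and $1000\,r\ln(eT/L)\le B\le T$, the minimax regret with a total of $B$ support vectors is
$$\Theta\Big(\sqrt{rL}+\frac{rL}{B}\ln\Big(1+\frac{BT}{rL}\Big)\Big).$$
In particular, $O(\epsilon^{-1}\sqrt{rL}\ln(eT/r))$ support vectors, instead of $T$, give regret $(1+\epsilon)\sqrt{2rL}+r$. The feature space may be infinite-dimensional, and no decay of the eigenvalues is assumed.

Earlier work on making kernel PCA cheaper treats i.i.d. data (Ullah et al., 2018; Sterge et al., 2020) or the approximation of the final kernel matrix (Ghashami et al., 2016). Regret bounds with few support vectors are known for regression and other curved losses (Calandriello et al., 2017; Jézéquel et al., 2019). A recent low-memory algorithm for online PCA (arXiv:2612.21107) works with explicit coordinates.

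The closest techniques come from online row sampling (Cohen et al., 2016; Braverman et al., 2020). The latter paper selects $\tilde O(r/\epsilon)$ instances whose span contains a $(1+\epsilon)$-optimal subspace *in hindsight*. To estimate the losses of all subspaces within $1+\epsilon$, it uses a reweighted sample of size $\tilde O(r/\epsilon^2)$. Optimal regret corresponds to $\epsilon=\sqrt{r/L}$, where this size is of order $L$. We have to predict before each instance arrives, and we do so with a sample of the smaller size.

## 2. Kernel PCA with a Dictionary

We write $x_1,\dots,x_T$ for the feature vectors of the instances. They satisfy $\|x_t\|\le1$ and are accessed only through their dot products (Schölkopf et al., 1998). The sequence is arbitrary, but it does not depend on the coin flips of the algorithm. Everything takes place in the span of the $x_t$, so all operators are finite matrices.

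Let $C=\sum_t x_tx_t^\top$ be the covariance matrix and $K$ the kernel matrix. They have the same non-zero eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, which we pad with zeros, and $L^*=\sum_{i>r}\lambda_i$. In trial $t$ the algorithm chooses a projection matrix $P_t$ of rank at most $r$, receives $x_t$, and incurs loss $\|x_t-P_tx_t\|^2$.

The algorithm keeps a growing set $S$ of past instances, called the *dictionary*. The range of $P_t$ must lie in the span $V$ of the current dictionary. We say that the algorithm has *budget* $B$ if $|S|$ never exceeds $B$. Algorithms that may also delete instances are discussed in Section 5.

We first need an estimate $M$ of the covariance matrix whose range lies in $V$. It is common to replace each instance by its projection onto $V$ (Engel et al., 2004; Orabona et al., 2008), but this is biased. Reweighting a sample drawn by ridge leverage scores (Alaoui & Mahoney, 2015; Cohen et al., 2016) is unbiased, but it adds noise even for instances that already lie in $V$. Algorithm 1 combines the two ideas. It always adds the projected dyad, and it samples only what the projection misses.

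> **Algorithm 1** Dictionary Update
>
> **Input:** parameter $\gamma>0$, dictionary $S$ with span $V$, matrix $M$, instance $x$
>
> Let $y$ be the projection of $x$ onto $V$, and let $\bar M=M+yy^\top$
>
> **If** $x=y$: set $\xi=0$ and $M'=\bar M$
>
> **Else:**
> - Set $q=x^\top(\bar M+\gamma I)^{-1}x$ and $p=\min(1,8q)$
> - Draw $\xi\in\{0,1\}$ with $\Pr(\xi=1)=p$
> - Set $M'=\bar M+\frac{\xi}{p}\,(xx^\top-yy^\top)$
>
> Add $x$ to $S$ if $\xi=1$, and replace $M$ by $M'$

The following notation is used throughout. Write $x=y+dv$, where $d\ge0$ and, if $d>0$, $v$ is a unit vector orthogonal to $V$. Let
$$\tau=y^\top(\bar M+\gamma I)^{-1}y,\qquad a=d^2/\gamma,\qquad\text{so that}\quad q=\tau+a .$$
When $\xi=1$, the new matrix has the following block form on $V\oplus\mathbb Rv$:
$$M'=\begin{pmatrix}\bar M& dy/p\\ dy^\top/p& d^2/p\end{pmatrix}. \tag{2}$$

The update is easy to kernelize. Keep a Cholesky factorization $R^\top R$ of the kernel matrix of $S$, and express $M$ in the Gram–Schmidt basis of $V$. If $k$ is the vector of dot products of $x$ with the dictionary, then $y$ has coordinates $R^{-\top}k$ and $d^2=\|x\|^2-\|y\|^2$. An insertion appends the column $(R^{-\top}k,\,d)$ to $R$.

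The matrix $M$ need not be positive semi-definite. The next lemma shows that the update is nevertheless well defined and that the dictionary stays small. Counting insertions with a determinant follows (Cohen et al., 2016). Here no logarithmic oversampling is needed.

**Lemma 1.** *Start with $S=\emptyset$ and $M=0$, and apply Algorithm 1 to $x_1,\dots,x_T$. At all times the range of $M$ lies in $V$ and $M+\gamma I\succ0$. With $D=\ln\det(I+K/\gamma)$, the final $M$ and $S$ satisfy*
$$\mathbb E\,M=C\qquad\text{and}\qquad \mathbb E\,e^{|S|/20}\le e^{D/2}.$$

*Proof.* The claim about the range is clear from the update. Assume that $M+\gamma I\succ0$ before a step. Since $\det(M+\gamma I)=(1-\tau)\det(\bar M+\gamma I)$, we have $0\le\tau<1$. Hence $\tau<p$ whenever $x\ne y$. If $\xi=1$, then by (2) the Schur complement of $\bar M+\gamma I$ in $M'+\gamma I$ equals $\gamma(1+s)$, where
$$s=\frac ap\Big(1-\frac\tau p\Big)>0 .$$
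So $M'+\gamma I\succ0$ in all cases. Given the past, $M'$ has expectation $M+xx^\top$, which proves $\mathbb EM=C$.

One step multiplies $\det(I+M/\gamma)$ by $\rho=(1+\xi s)/(1-\tau)$. Let $\alpha=10/9$. We claim that $\mathbb E[\alpha^\xi/\rho]\le1$ given the past.

- If $x=y$, then $\xi=0$ and $\rho\ge1$.
- If $p=1$, then $\rho=\frac1{1-\tau}+a\ge1+q\ge\frac98>\alpha$.
- If $p=8(\tau+a)<1$, then $s\le\frac18$ and $ps\ge a-\frac\tau8$. The first inequality gives $\frac{\alpha}{1+s}\le\alpha-\frac89s$. Therefore
$$\mathbb E[\alpha^\xi/\rho]\le(1-\tau)\Big(1+\frac p9-\frac89\,ps\Big)\le(1-\tau)(1+\tau)\le1 .$$

Iterating the claim over the trials gives $\mathbb E\big[\alpha^{|S|}/\det(I+M/\gamma)\big]\le1$ at the end.

We next bound the expected determinant. Consider a trial $t$ with $x\neq y$, and let
$$A=\gamma I+\bar M+\sum_{j>t}x_jx_j^\top\succ0,\qquad \Delta=xx^\top-yy^\top .$$
The matrix $A^{-1/2}\Delta A^{-1/2}$ is a difference of two dyads, so it has at most one positive and at most one negative eigenvalue. Thus $\zeta\mapsto\det(A+\zeta\Delta)$ is a concave polynomial of degree at most two. By Jensen's inequality, $\mathbb E\det(A+\frac\xi p\Delta)\le\det(A+\Delta)$.

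This says that the determinant of $\gamma I$ plus $M$ plus all unprocessed dyads does not increase in expectation. In trials with $x=y$ it does not change. Hence the final $M$ satisfies $\mathbb E\det(I+M/\gamma)\le\det(I+C/\gamma)=e^D$. The Cauchy–Schwarz inequality now gives $\mathbb E\,\alpha^{|S|/2}\le e^{D/2}$, and $\ln\alpha>1/10$. □

## 3. Online Kernel PCA Algorithm on a Budget

The capped softmin of (Kuzmin & Warmuth, 2007) amounts to the following rule. An eigenvector of the current covariance matrix with eigenvalue $\mu$ is included in the subspace with probability $\max(0,1-e^{-\eta(\mu-\theta)})$. The threshold $\theta$ is set so that these probabilities sum to $r$.

We apply a similar rule to $M$, with two changes that account for the sampling noise. First, the noise moves eigenvalues on the scale $\gamma$, so we round off the corner of the rule on this scale:
$$\pi(u)=\begin{cases}\dfrac{\eta\gamma}{1+\eta\gamma}\,e^{u/\gamma}, & u\le0,\\[3mm] 1-\dfrac{1}{1+\eta\gamma}\,e^{-\eta u}, & u\ge0.\end{cases}$$
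Second, the off-diagonal blocks in (2) push the large eigenvalues upwards. We compensate with a logarithmic discount. For $\mu>-\gamma$ let
$$g(\mu)=\mu-\gamma\ln\Big(1+\frac{\mu}{2\gamma}\Big),\qquad h_\theta(\mu)=\pi\big(g(\mu)-\theta\big).$$

The function $g$ is convex, with $g(0)=0$ and $g'(\mu)=1-\frac{\gamma}{\mu+2\gamma}\in(0,1)$. The function $\pi$ takes values in $(0,1)$ and is continuously differentiable, with $\pi'=\min(\pi/\gamma,\;\eta(1-\pi))$. Consequently
$$0\le h_\theta'\le\min\big(h_\theta/\gamma,\;\eta(1-h_\theta)\big). \tag{3}$$

Finally, when the dictionary has size $n$ we keep the threshold at or above
$$\theta_n=\gamma\big(3+\ln(1+n/r)\big).$$

> **Algorithm 2** Online Kernel PCA on a Budget
>
> **Input:** dimension $r$, learning rate $\eta\in(0,1]$, parameter $\gamma>0$
>
> Start with $S=\emptyset$ and $M=0$
>
> **For** $t=1$ to $T$:
> - Let $n=|S|$, and compute the eigenvalues $\mu_1,\dots,\mu_n$ and orthonormal eigenvectors $v_1,\dots,v_n$ of $M$ on $V$
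> - Find the smallest $\theta\ge\theta_n$ with $\sum_i h_\theta(\mu_i)\le r$
> - Draw a set of at most $r$ indices that contains each $i$ with probability $h_\theta(\mu_i)$
> - Predict with the projection $P_t$ onto the span of the selected $v_i$
> - Receive $x_t$, and update $S$ and $M$ with Algorithm 1

The set can be drawn by systematic sampling (Madow, 1949). Place half-open intervals of lengths $h_\theta(\mu_i)$ side by side in $[0,r)$ and draw $\omega$ uniformly from $[0,1)$. Then select the intervals that contain one of $\omega,\omega+1,\dots,\omega+r-1$.

A trial needs $n+1$ kernel evaluations, and its most expensive matrix operation is one $n\times n$ eigendecomposition. Given $S$ and $M$, the expected loss on the instance $x=y+dv$ is
$$\ell=d^2+y^\top\big(I-h_\theta(M)\big)y. \tag{4}$$

## 4. Relative Loss Bounds for Online Kernel PCA on a Budget

As in (Kuzmin & Warmuth, 2007), the analysis tracks the value of the optimization problem that the prediction solves. Let
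$$f(u)=\int_{-\infty}^u\pi(u')\,du',\qquad F_\theta(\mu)=f\big(g(\mu)-\theta\big),\qquad G_\theta(A)=\operatorname{tr}F_\theta(A).$$
In $G_\theta(M)$ we regard $M$ as a matrix on $V$, so the trace has $n=|S|$ terms. The function $\theta\mapsto r\theta+G_\theta(M)$ is convex, with derivative $r-\sum_ih_\theta(\mu_i)$. Hence the threshold of Algorithm 2 attains the minimum in
$$\Phi=\min_{\theta\ge\theta_n}\big(r\theta+G_\theta(M)\big). \tag{5}$$

In the next two lemmas $\theta$ is fixed and we drop it from the notation. Note that $F$ is increasing and
$$F'=h-\gamma w,\qquad\text{where}\quad w(\mu)=\frac{h(\mu)}{\mu+2\gamma}>0 .$$
The term $-\gamma w$ comes from the discount, and it will pay for the sampling noise.

**Lemma 2.** *Let $A\succ-\gamma I$ be symmetric, let $z$ be a vector, and put $A_u=A+uzz^\top$ and $\Gamma=\int_0^1z^\top w(A_u)z\,du\ge0$. Then*
$$G(A_1)-G(A)\le e^{\|z\|^2/\gamma}\,z^\top h(A)z. \tag{6}$$
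*If $\|z\|\le1$, then with $\kappa=(1-e^{-\eta})/\eta$ we also have*
$$G(A_1)-G(A)\le\|z\|^2-\kappa\,z^\top(I-h(A))z-\gamma\Gamma, \tag{7}$$
$$z^\top w(A_1)z\le\Gamma+\eta\,z^\top(A_1+\gamma I)^{-1}z. \tag{8}$$

*Proof.* For a continuously differentiable function $\psi$ let $\varphi_\psi(u)=z^\top\psi(A_u)z$. Let $\mu_i$ be the eigenvalues of $A_u$ and $z_i$ the coordinates of $z$ in its eigenbasis. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
$$\varphi_\psi'(u)=\sum_{i,j}z_i^2z_j^2\,\frac{\psi(\mu_i)-\psi(\mu_j)}{\mu_i-\mu_j}, \tag{9}$$
where the quotient means $\psi'(\mu_i)$ when $\mu_i=\mu_j$.

Suppose that $\psi>0$ and $|\psi'|\le c\psi$. The logarithmic mean is at most the arithmetic mean, so
$$|\psi(\mu)-\psi(\nu)|\le\frac{\psi(\mu)+\psi(\nu)}2\,|\ln\psi(\mu)-\ln\psi(\nu)|\le c\,\frac{\psi(\mu)+\psi(\nu)}2\,|\mu-\nu| .$$
Then (9) implies $|\varphi_\psi'|\le c\|z\|^2\varphi_\psi$. By (3) this applies to $h$ with $c=1/\gamma$ and to $1-h$ with $c=\eta$. We obtain
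$$\varphi_h(u)\le e^{u\|z\|^2/\gamma}\varphi_h(0),\qquad \varphi_{1-h}(u)\ge e^{-\eta u\|z\|^2}\varphi_{1-h}(0).$$
Since $\frac{d}{du}G(A_u)=z^\top F'(A_u)z$, we have
$$G(A_1)-G(A)=\int_0^1\varphi_h(u)\,du-\gamma\Gamma=\|z\|^2-\int_0^1\varphi_{1-h}(u)\,du-\gamma\Gamma .$$
Inequalities (6) and (7) follow.

For (8), let $\mu>\nu>-\gamma$. Then
$$w(\mu)-w(\nu)\le\frac{h(\mu)-h(\nu)}{\mu+2\gamma}\le\frac{\eta(\mu-\nu)}{\mu+2\gamma}.$$
So for $\psi=w$ the $(i,j)$ quotient in (9) is at most $\eta/(\mu_i+\gamma)$. This gives $\varphi_w'(u)\le\eta\,\chi(u)$, where
$$\chi(u)=z^\top(A_u+\gamma I)^{-1}z=\frac{\chi(0)}{1+u\chi(0)} .$$
The last expression shows that $u\chi(u)\le\chi(1)$ on $[0,1]$. Integration by parts now yields $\varphi_w(1)-\Gamma=\int_0^1u\,\varphi_w'(u)\,du\le\eta\chi(1)$. □

When $p$ is small, the off-diagonal block of (2) can be much larger than $\gamma$. Its effect on the eigenvalues is nevertheless dominated by that of a small dyad.

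**Lemma 3.** *Suppose that $p<1$ and $\xi=1$ in Algorithm 1. Regard $\bar M$ as a matrix on $V$ and $M'$ as a matrix on $V\oplus\mathbb Rv$. Then*
$$G(M')-G(\bar M)\le F(3\gamma)+\frac52\,\frac{d^2}{p^2}\;y^\top w(\bar M)y .$$

*Proof.* Let $H=\bar M+2\gamma I$ and $b=\frac dpH^{-1/2}y$. Since $p=8(\tau+a)$,
$$\|b\|^2\le\frac{\gamma a\tau}{p^2}\le\frac\gamma{256},\qquad \frac{d^2}p\le\frac\gamma8 .$$
Thus $\sigma=2\gamma+d^2/p-\|b\|^2$ lies in $(0,\frac{17}8\gamma]$. By (2),
$$M'+2\gamma I=YY^\top,\qquad\text{where}\quad Y=\begin{pmatrix}H^{1/2}&0\\ b^\top&\sqrt\sigma\end{pmatrix}.$$
This matrix has the same eigenvalues as
$$Y^\top Y=\begin{pmatrix}H+bb^\top&\sqrt\sigma\,b\\ \sqrt\sigma\,b^\top&\sigma\end{pmatrix}\preceq\begin{pmatrix}H+2bb^\top&0\\0&2\sigma\end{pmatrix}.$$
The inequality holds because the difference is the dyad of $(b,-\sqrt\sigma)$.

Ordered eigenvalues are monotone under $\preceq$, the function $F$ is increasing, and $2\sigma-2\gamma\le3\gamma$. Therefore $G(M')\le G(\bar M+2bb^\top)+F(3\gamma)$. Now apply (6) with $z=\sqrt2\,b$, and use $2e^{1/128}\le\frac52$ and $b^\top h(\bar M)b=\frac{d^2}{p^2}y^\top w(\bar M)y$. □

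We can now prove the main theorem. Its loss bound is the right-hand side of (1) with $L^*$ replaced by $L^*+\varepsilon$, where $\varepsilon\to0$ as $\gamma\to0$.

**Theorem 1.** *For any sequence of feature vectors $x_1,\dots,x_T$ of norm at most one, any $\eta\in(0,1]$ and any $\gamma>0$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^T\|x_t-P_tx_t\|^2\le\frac{\eta(L^*+\varepsilon)+r}{1-e^{-\eta}},\qquad\text{where}\quad\varepsilon=r\gamma\Big(3+4\ln\Big(1+\frac{10T}{r\gamma}\Big)\Big).$$
*Its final dictionary satisfies $\mathbb E|S|\le10D$ and $\Pr(|S|>B)\le e^{D/2-B/20}$ for every $B$, where*
$$D=\ln\det\Big(I+\frac K\gamma\Big)\le\frac{L^*}\gamma+r\ln\Big(1+\frac T{r\gamma}\Big).$$

*Proof.* The bounds on $|S|$ follow from Lemma 1 by the inequalities of Jensen and Markov. To bound $D=\sum_i\ln(1+\lambda_i/\gamma)$, use concavity and $\operatorname{tr}C\le T$ for $i\le r$, and use $\ln(1+u)\le u$ for $i>r$.

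For the loss bound we use the potential
$$\Psi=\operatorname{tr}M-\Phi+3r\gamma\ln(1+n/r).$$
Fix a trial and condition on the past. Let $\theta$ be the threshold of this trial and $\ell$ the expected loss (4). Primes denote values after the update. We will show that
$$\mathbb E[\Psi'-\Psi]\ge\kappa\ell. \tag{10}$$

Let $\delta=r\gamma/(r+n)$. Since $\theta\ge\theta_n$, we have $\theta\ge3\gamma$ and $\gamma e^{3-\theta/\gamma}\le\delta$. For $u\le0$ we have $f(u)\le\gamma e^{u/\gamma}$ and $\pi(u)\le\eta\gamma e^{u/\gamma}\le\gamma e^{u/\gamma}$. Together with $g(0)=0$ and $g(3\gamma)\le3\gamma$, this gives
$$F(3\gamma)\le\delta,\qquad F(0)+h(0)\le2e^{-3}\delta\le\delta. \tag{11}$$

We first keep $\theta$ fixed and prove that
$$\mathbb E\big[G(M')-G(M)\big]\le\|x\|^2-\kappa\ell+\delta\,\mathbb E\xi. \tag{12}$$

*Case $x=y$.* This follows from (7) with $A=M$ and $z=x$.

*Case $p=1$.* Here $M'=A+xx^\top$, where $A=M\oplus0$ acts on $V\oplus\mathbb Rv$. We have $G(A)=G(M)+F(0)$ and $x^\top(I-h(A))x=\ell-d^2h(0)$. Since $\kappa d^2\le1$, inequalities (7) and (11) give (12).

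*Case $p<1$.* Apply Lemma 2 with $A=M$ and $z=y$, so that $A_1=\bar M$. By (7) and (4),
$$G(\bar M)-G(M)\le\|y\|^2-\kappa(\ell-d^2)-\gamma\Gamma .$$
By (8), $y^\top w(\bar M)y\le\Gamma+\eta\tau$. An insertion occurs with probability $p$, and otherwise $M'=\bar M$. So Lemma 3 and (11) give
$$\mathbb E\big[G(M')-G(\bar M)\big]\le p\delta+\frac52\,\frac{d^2}p\,(\Gamma+\eta\tau)\le p\delta+\frac5{16}\gamma\Gamma+\frac5{16}\eta d^2 .$$
The last step uses $d^2/p\le\gamma/8$ and $\tau/p\le1/8$. When we add the two displays, the terms containing $\Gamma$ have a non-positive sum. Moreover $\kappa\le1-\frac\eta2+\frac{\eta^2}6\le1-\frac\eta3$, so
$$\|y\|^2+\Big(\kappa+\frac5{16}\eta\Big)d^2\le\|x\|^2 .$$
This proves (12).

After the update, the threshold $\theta+\xi(\theta_{n+1}-\theta_n)$ is feasible in (5). The function $G_\theta$ decreases in $\theta$, and $r(\theta_{n+1}-\theta_n)=r\gamma\ln(1+\frac1{r+n})\le\delta$. Hence (12) implies
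$$\mathbb E[\Phi'-\Phi]\le\|x\|^2-\kappa\ell+2\delta\,\mathbb E\xi .$$
The trace of $M$ grows by $\|x\|^2$ in expectation. The last term of $\Psi$ grows by $3r\gamma\,\xi\ln(1+\frac1{r+n})\ge(3\ln2)\,\delta\xi\ge2\delta\xi$. This proves (10).

Initially $\Psi=-r\theta_0=-3r\gamma$. Summing (10) over the trials gives
$$\kappa\;\mathbb E\sum_{t=1}^T\|x_t-P_tx_t\|^2\le\mathbb E\Psi+3r\gamma, \tag{13}$$
where from now on all quantities have their final values.

It remains to bound $\mathbb E\Phi$ from below. Let $U=\sum_ju_ju_j^\top$ project onto the top $r$ eigenvectors $u_j$ of $C$, or onto all of them if there are fewer. The numbers $\omega_i=v_i^\top Uv_i$ lie in $[0,1]$ and sum to at most $r$. From the definition of $\pi$ we have $f(u)\ge\max(0,u-1/\eta)$, and so
$$F_\theta(\mu_i)\ge\omega_i\big(g(\mu_i)-\theta-1/\eta\big).$$
Sum over $i$ at the minimizing $\theta\ge0$, and use $g(0)=0$ and then the convexity of $g$:
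$$\Phi\ge\operatorname{tr}\big(Ug(M)\big)-\frac r\eta\ge\sum_jg(u_j^\top Mu_j)-\frac r\eta .$$
Since $\mathbb EM=C$, Jensen's inequality gives $\mathbb E\Phi\ge\sum_{j\le r}g(\lambda_j)-r/\eta$. Also $\mathbb E\operatorname{tr}M=\operatorname{tr}C$ and $\mathbb En\le10D\le10T/\gamma$. By concavity of the logarithm,
$$\mathbb E\Psi\le L^*+\frac r\eta+r\gamma\ln\Big(1+\frac T{2r\gamma}\Big)+3r\gamma\ln\Big(1+\frac{10T}{r\gamma}\Big).$$
Thus the right-hand side of (13) is at most $L^*+\varepsilon+r/\eta$. Dividing by $\kappa$ completes the proof. □

Theorem 1 needs no knowledge of $T$ or of the spectrum, and the dictionary is automatically smaller on easy data. For example, for the Gaussian kernel on a compact subset of $\mathbb R^m$ and fixed $\gamma$, one has $D=O(\ln^{m+1}T)$ (Srinivas et al., 2010).

We now tune the algorithm for a loss bound $L$ and a hard budget $B$. The choice of $\eta$ is that of (Freund & Schapire, 1997). Let
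$$\eta=\ln\Big(1+\sqrt{\frac{2r}L}\Big),\qquad\gamma=\frac{20L}B,\qquad Z=\frac{BT}{rL},\qquad\Lambda=\ln(1+Z). \tag{14}$$
If an insertion would exceed the budget, the algorithm stops updating and predicts with the zero matrix from then on.

**Corollary 1.** *Let $r\le L\le T$ and $B\ge60r\Lambda>0$. The algorithm tuned as in (14) has budget $B$. On every sequence of length $T$ with $L^*\le L$, its expected regret is at most*
$$\sqrt{2rL}+r+200\,\frac{rL}B\,\Lambda .$$

*Proof.* The assumptions give $\eta<1$ and $Z\ge B/r\ge60\ln(1+Z)$. The latter forces $Z\ge20$, and so $\Lambda\ge3$. Hence $\varepsilon\le100\,rL\Lambda/B$.

From $\eta\le\sinh\eta$ and (14) we get
$$\frac\eta{1-e^{-\eta}}\le\frac{1+e^\eta}2=1+\sqrt{\frac r{2L}}<1.8,\qquad\frac1{1-e^{-\eta}}=1+\sqrt{\frac L{2r}} .$$
By Theorem 1, the regret without stopping is therefore at most $\sqrt{2rL}+r+180\,rL\Lambda/B$.

Since $D\le B/20+r\Lambda$, the algorithm stops with probability at most
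$$e^{r\Lambda/2-B/40}\le e^{-r\Lambda}\le1/Z .$$
So stopping adds at most $T/Z=rL/B$ to the expected loss. □

The condition on $B$ holds whenever $B\ge1000\,r\ln(eT/L)$, because $\Lambda\le\ln(1+B/r)+\ln(T/L)$.

## 5. Lower Bounds

We now show that the last term of Corollary 1 cannot be improved by more than a constant factor. The bound holds even for an algorithm that knows the sequence in advance, since it only uses the fact that predictions lie in the span of the dictionary. Each phase of the construction is a scaled copy of the standard hard instance for column subset selection (Deshpande & Vempala, 2006; Boutsidis et al., 2014). Geometrically growing phases were used for online row sampling in (Cohen et al., 2016).

**Theorem 2.** *Let $r\le L\le T$, $r\le B\le T$ and $T\ge4r$, and define $\Lambda$ as in (14). For the linear kernel there is a sequence of $T$ instances of norm at most one, with $L^*\le L$, on which every algorithm with budget $B$ has regret at least*
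$$\frac1{48}\,\frac{rL}B\,\Lambda .$$
*If the algorithm may also delete instances, and holds at most $B$ at any time with no access to the others, then there is such a sequence on which its regret is at least $rL/(8B)$.*

*Proof.* Note that $1\le Z\le(T/r)^2$. Let $J=\lceil\frac14\log_2(1+Z)\rceil$, so that $J\ge\Lambda/3$ and $Z>16^{J-1}-1$. Together with $Z\ge1$ this gives $2^{J-1}\le Z$. We also have $rJ\le T/2$. For $J\le2$ this follows from $T\ge4r$, and for $J\ge3$ it follows from $(T/r)^2>16^{J-1}-1\ge4J^2$.

For $j=1,\dots,J$ define
$$\beta_j=\frac{2^{j-1}r}B\le\frac TL,\qquad\nu=\frac L{4rJ},\qquad m_j=\lceil\nu(1+\beta_j)\rceil .$$
Let $u_1,\dots,u_r,e_1,\dots,e_T$ be orthonormal. The sequence has $J$ phases, and phase $j$ has $m_j$ rounds. Each round presents one instance of each type $i=1,\dots,r$. An instance of type $i$ presented in trial $t$ of phase $j$ is
$$x_t=\sqrt{\nu/m_j}\;\big(\sqrt{\beta_j}\,u_i+e_t\big).$$
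These vectors have norm at most one. Their number is at most $rJ+rJ\nu(1+T/L)\le T$, and we pad the sequence with zeros. The span of $u_1,\dots,u_r$ has loss $rJ\nu=L/4$, so $L^*\le L/4$.

Instances of different types are orthogonal. Consider a trial of type $i$ in phase $j$. Suppose that the stored instances of type $i$ come from phases $j_1,j_2,\dots$. The loss is at least the squared distance from $x_t$ to the span of the dictionary, which is
$$\frac\nu{m_j}\,\min_{c}\Big(1+\Big(\sqrt{\beta_j}-\sum_sc_s\sqrt{\beta_{j_s}}\Big)^2+\sum_sc_s^2\Big)=\frac\nu{m_j}\Big(1+\frac{\beta_j}{1+\sum_s\beta_{j_s}}\Big). \tag{15}$$
Over all trials the terms $\nu/m_j$ sum to $L/4\ge L^*$. So the sum of the remaining terms is a lower bound on the regret.

Let $n_{il}$ be the number of instances of type $i$ and phase $l$ that are ever stored, and put
$$s_{ij}=\frac1{\beta_j}+\sum_{l\le j}2^{l-j}n_{il}.$$
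Only instances of phases $l\le j$ are available in phase $j$. By (15), the regret is therefore at least $\nu\sum_{i,j}1/s_{ij}$. Summing geometric series gives $\sum_{i,j}s_{ij}\le2B+2\sum_{i,l}n_{il}\le4B$. By Cauchy–Schwarz, the regret is at least
$$\frac{\nu(rJ)^2}{4B}=\frac{rLJ}{16B}\ge\frac{rL\Lambda}{48B}.$$

For the second claim use the same construction with $J=1$. Suppose the algorithm holds $n_i$ instances of type $i$ at the start of a round. Then it holds at most $n_i$ of them when type $i$ is presented in that round. Since $\sum_i(1/\beta_1+n_i)\le2B$, equation (15) and Cauchy–Schwarz show that the round contributes at least $\frac\nu{m_1}\cdot\frac{r^2}{2B}$. The total is $\nu r^2/(2B)=rL/(8B)$. □

Without any budget, every algorithm has worst-case expected regret $\Omega(\sqrt{rT'})$ on sequences of $T'\ge r$ unit vectors in dimension $2r$ (Nie et al., 2016). Take $T'=\lfloor L\rfloor$ and pad with zeros, so that $L^*\le L$. Combining this with Corollary 1 and Theorem 2 determines the minimax regret.

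**Corollary 2.** *Let $r\le L\le T$ and $1000\,r\ln(eT/L)\le B\le T$. Over all kernels and all sequences of $T$ feature vectors of norm at most one with $L^*\le L$, the minimax expected regret of algorithms with budget $B$ is*
$$\Theta\Big(\sqrt{rL}+\frac{rL}B\ln\Big(1+\frac{BT}{rL}\Big)\Big),$$
*with absolute constants.*

We can also read off the number of support vectors needed for optimal regret. For $0<\epsilon\le1$ let $B=400\,\epsilon^{-1}\sqrt{rL}\,\ln(eT/r)$. If $B\le T$, then $\Lambda\le2\ln(eT/r)$, and Corollary 1 gives regret at most $(1+\epsilon)\sqrt{2rL}+r$. If $B>T$, the budget is no restriction, and the same bound follows from Theorem 1 with a small $\gamma$.

Conversely, for $\sqrt{rL}\le B\le T$ we have $Z\ge\sqrt{T/r}$, so Theorem 2 gives regret at least $\frac{rL}{96B}\ln\frac Tr$. Smaller budgets cannot do better than $B=\sqrt{rL}$. Thus, for any constant $c\ge1$ and $\ln(T/r)>96c$, regret at most $c\sqrt{rL}$ requires
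$$B\ge\frac{\sqrt{rL}\,\ln(T/r)}{96c}.$$

## 6. Conclusion

The relative loss bound of the kernelized entropic update survives when all but $O(\sqrt{rL}\ln(eT/r))$ instances are discarded on arrival, and this number is optimal. Two ingredients make this possible. The covariance estimate is unbiased but is randomized only in the part that the dictionary cannot represent. The eigenvalues are discounted logarithmically, which cancels the cost of the remaining noise in each trial.

Three questions remain open. For algorithms that may delete support vectors, our upper and lower bounds on the cost of the budget differ by the factor $\Lambda$. Our proof needs the sequence to be independent of the sampling, whereas (1) also holds for adaptively chosen instances. Finally, we have not determined the minimax regret for budgets below order $r\ln(eT/L)$.
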